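# Separate Management of Storage and Transport in Merchant Energy Networks with Two-Way, Fee-Free Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

A merchant who holds several storage assets on a pipeline network faces a stochastic control problem in which all inventories and shipments compete for capacity. We bound the value of coordinating them when transport is two-way and has no variable cost, and the storage assets have common unit costs and a common initial fill fraction. Prices follow any integrable adapted process. One static flow computation, which uses no price information, divides the assets into a spot transport desk and independent single-market storage contracts. On planar networks these separate businesses earn an absolute constant fraction of the joint optimum, whatever the number of assets, their sizes, and the horizon. With a constant multiple of the flow capacities and no extra storage space, they earn at least the joint optimum. On arbitrary networks with $n$ storage assets, both statements hold with a factor $O(\log n)$. If storage starts half full and has no injection or withdrawal fees, the value guarantee on arbitrary networks improves to a factor $O(4^{\log^* n})$, where $\log^*$ is the iterated logarithm. For prices driven by a finite Markov chain, the policies can be computed in polynomial time. Transport fees, in contrast, can make every fixed division into single-asset desks lose a factor of order $n$.

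## 1 Introduction

Energy merchants earn revenue by moving a commodity across locations and dates. Transport and storage assets make these trades possible, and both kinds of trade draw on the same pipeline capacity. A merchant must therefore decide whether to optimize all its assets together or to divide the capacity among desks that act on their own.

Nadarajah and Secomandi (2014) study this tradeoff for one storage asset and many transport assets. They show that storage and transport trades are substitutes, characterize an optimal storage policy, and find that two sequential policies earn 90% and 78% of the joint value on natural gas instances. They leave networks with several storage assets for further research. Such networks are harder in two ways. The state has one inventory per asset. Energy can also move from one storage asset to another, so assets may be worth more together than apart.

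Existing methods do not bound this interaction in advance. Nadarajah and Secomandi (2018) develop heuristics for several assets and assess them by simulated bounds. Löhndorf et al. (2013) use dual dynamic programming, for which the worst case analysis of Lan (2022) is exponential in the state dimension. Halman and Nannicini (2019) give an approximation scheme for a scalar state and nonnegative costs. Qin et al. (2015) obtain additive performance bounds for storage networks, and Bose and Bitar (2016) study the marginal value of small storage capacity. Kanoria et al. (2011) and Dey et al. (2026) quantify the tradeoff between storage and transport under independent supply shocks, on grids and on two nodes, respectively. Neetzow et al. (2018) show that storage and transmission assets can be either substitutes or complements.

We prove that, with two-way, fee-free transport and a common storage technology, a planar network is worth at most a constant times the combined value of two simple businesses. One ships energy between spot markets and stores nothing. The other is a collection of single-market storage contracts of the kind analyzed by Secomandi (2010), each using a fixed route. The contracts depend only on the capacities, so one division serves every price model. For nonplanar networks the factor is logarithmic in the number of storage assets. For half-full storage without fees it grows more slowly than any fixed iterate of the logarithm.

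These bounds are multiplicative and have no additive term, although trading value is a difference of revenues and costs. We know of no earlier guarantee of this kind for networks with several storage assets. The constants are large, and we have not optimized them.

Our analysis borrows several tools. The division is a proportionally fair flow (Kelly 1997), equivalently a lexicographically optimal flow (Megiddo 1974, Fujishige 1980). We view the value of a storage contract as a $K$-functional from interpolation theory (see Brudnyi and Krugljak 1991). We combine random partitions across scales in the manner of Calinescu et al. (2005) and Lee and Naor (2005). The iterated logarithm comes from adapting a recursion devised for private and reproducible medians (Beimel et al. 2013, Bun et al. 2015, Impagliazzo et al. 2022).

In §2 we relate our assumptions to natural gas trading. In §3 we give the model and the main results, which we analyze in §4. In §5 we discuss computation and transport fees. We conclude in §6. Proofs are in the Appendix.

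## 2 A Specific Context: Natural Gas Trading with Several Storage Assets

A commercial gas network consists of market zones, pipeline links, and storage sites. Firm contracts limit the volume shipped on a link and the volume received or delivered in a zone. Storage contracts limit space and the rates of injection and withdrawal. We represent a rate limit by placing the storage site at the end of its own link, which preserves planarity. We call all limits other than space *flow capacities*.

Our model allows any number of storage assets and any price dynamics. It is more restrictive than that of Nadarajah and Secomandi (2014) in two respects.

First, transport has no commodity charges or fuel losses. Section 5 shows that this restriction cannot simply be dropped.

Second, each flow capacity is the same in both directions. Suppose instead that the two directions differ by a factor of at most $R$, which is $5/3$ in their instances. Using the smaller capacities then loses at most a further factor $R$, because any feasible policy can be scaled by $1/R$.

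## 3 Model and Tradeoff

### 3.1 Model

Trading occurs in stages $t=1,\dots,T$. Information is given by an arbitrary filtration, $\mathbb E_t$ is conditional expectation in stage $t$, and all cash amounts are discounted. Let $X$ be the space of integrable adapted processes. For $\lambda\in X$ and a bounded adapted process $w$, write
$$\|\lambda\|:=\mathbb E\sum_t|\lambda_t|,\qquad \langle\lambda,w\rangle:=\mathbb E\sum_t\lambda_tw_t .$$

The network is a finite connected undirected graph. Edge $e$ has capacity $c_e>0$ per stage. At node $v$ the merchant can buy or sell up to $d_v\ge0$ per stage at the price $p_v\in X$. Nodes with $d_v>0$ are *markets*, and there is at least one. The set $\mathcal S$ of storage nodes has $n\ge1$ elements, and node $i\in\mathcal S$ has space $s_i>0$.

All storage assets share one technology. A unit of space starts with inventory $y_0\in[0,1]$. Its set $\mathcal W$ of feasible net injections consists of the adapted processes $w$ with $y_0+w_1+\dots+w_t\in[0,1]$ for all $t$. Its operating cost is
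$$g(w):=\mathbb E\sum_t\big(c^I_tw_t^++c^W_tw_t^-\big)+\langle q,w\rangle .$$
Here $c^I,c^W\in X$ are nonnegative injection and withdrawal fees. The process $q\in X$ is the expected remaining holding cost of a unit, net of its terminal value. The case $y_0=0$, $q=0$ is storage that starts empty and has no salvage value.

A policy consists of adapted purchases $z_v$, signed edge flows $f_e$, and injections $w_v$. Let $(\operatorname{div}f)_v$ be the net outflow from $v$. A policy is feasible if $w_i/s_i\in\mathcal W$ on $\mathcal S$, $w_v=0$ off $\mathcal S$, and in every stage
$$|z_v|\le d_v,\qquad |f_e|\le c_e,\qquad z_v=w_v+(\operatorname{div}f)_v .$$
The value of joint management, relative to doing nothing, is
$$V:=\sup\Big\{-\sum_v\langle p_v,z_v\rangle-\sum_{i\in\mathcal S}s_i\,g(w_i/s_i)\Big\},\tag{1}$$
where the supremum is over feasible policies.

Two simpler values serve as benchmarks. The *transport value* $V^{TR}$ is (1) with $w=0$. It is attained by solving a linear program at the spot prices in each stage. The value of one unit of space with rate limit $\rho$, trading in a single market with price $\lambda$, is
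$$\kappa(\rho,\lambda):=\max\{-\langle\lambda,w\rangle-g(w):\ w\in\mathcal W,\ |w_t|\le\rho\text{ for all }t\}.$$

### 3.2 Division of Capacity

Suppose that all storage assets discharge to the markets at once, at constant rates. Choose these rates by solving the deterministic problem
$$\max\sum_{i\in\mathcal S}s_i\ln r_i\quad\text{s.t.}\quad r_v=\bar z_v+(\operatorname{div}\bar f)_v,\quad 0\le\bar z_v\le d_v,\quad|\bar f_e|\le c_e,\tag{2}$$
with $r_v=0$ off $\mathcal S$. The optimal rates on $\mathcal S$ are positive. We call $\tau_i:=s_i/r_i$ the *duration* of asset $i$.

Decompose an optimal flow into paths and discard any cycles. Path $\pi$, possibly of length zero, carries rate $r_\pi$ from storage node $i(\pi)$ to market $m(\pi)$. Give it the space $s_\pi:=\tau_{i(\pi)}r_\pi$. The paths that leave $i$ then share exactly the space $s_i$. Each path defines a *contract* that buys and sells only at $m(\pi)$ and ships only along $\pi$. With rate limits $\gamma r_\pi$, the contracts have total value
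$$V^{ST}(\gamma):=\sum_\pi s_\pi\,\kappa\big(\gamma/\tau_{i(\pi)},\,p_{m(\pi)}\big),\qquad V^{ST}:=V^{ST}(1).$$
This function of $\gamma$ is concave and vanishes at zero.

The *separate policy* $\Pi(\alpha,\gamma)$ gives the transport desk $\alpha$ times each flow capacity and gives contract $\pi$ the rate limit $\gamma r_\pi$. The desk and the contracts are each optimized alone. Their combined trades are feasible if the flow capacities are multiplied by $\alpha+\gamma$. Since $g$ is convex, they earn at least $\alpha V^{TR}+V^{ST}(\gamma)$. In particular, $V\ge\max\{V^{TR},V^{ST}\}$.

### 3.3 Tradeoff

The shape of the network enters through one number. Call $\beta$ a *partition modulus* if, for all edge lengths $\ell_e\ge0$ and all $a>0$, there is a random partition of the nodes with two properties:

- Every part that contains a storage node has diameter at most $a$ in the shortest path distance of the network.
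- The ends of each edge $e$ lie in different parts with probability at most $\beta\ell_e/a$.

Graphs that exclude the complete graph on $k$ nodes as a minor have such partitions with $\beta=O(k^2)$, with the diameter bound holding for all parts (Klein et al. 1993, Fakcharoenphol and Talwar 2003). Thus one absolute constant is a partition modulus for all planar networks. Every network has the partition modulus $4(1+\ln n)$, by an argument of Calinescu et al. (2005) that we recall in the Appendix.

**Theorem 3.1.** *In the model of §3.1, if the network has partition modulus $\beta$, then*
$$V\le(129+4\beta)\,V^{TR}+V^{ST}(32).$$

The right side is earned by $\Pi(129+4\beta,32)$. Hence separate desks with $161+4\beta$ times the flow capacities, and the same storage space, do at least as well as a merchant who coordinates perfectly.

When storage can move equally in both directions from its initial level and has no fees, the shape of the network hardly matters. Let $\log^*n$ be the number of applications of $\log_2$ needed to bring $n$ to at most 1.

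**Theorem 3.2.** *In the model of §3.1, suppose that $y_0=1/2$ and $c^I=c^W=0$. There are numbers $L_n=O(4^{\log^*n})$, depending only on $n$, such that on every network*
$$V\le(98+8L_n)\,V^{TR}+33\,V^{ST}.$$

The constants are small if storage is located at the markets in proportion to their capacities. In that case (2) is solved by $r=d$ and $\bar f=0$, and $V^{ST}$ is the value of the storage assets with no pipeline at all.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, suppose that $\mathcal S$ is the set of markets and that $s_v=\tau d_v$ for a common $\tau$. With the solution $r=d$, $\bar f=0$ of (2), we have $V\le2V^{TR}+3V^{ST}$.*

Each of these bounds gives a guarantee within the original capacities.

**Corollary 3.4.** *Let $(\Gamma,\gamma)$ equal $(161+4\beta,\,32/\Gamma)$, $(131+8L_n,\,33/\Gamma)$, or $(5,\,3/5)$ under the assumptions of Theorem 3.1, Theorem 3.2, or Proposition 3.3, respectively. Then $\Pi(1-\gamma,\gamma)$ is feasible and earns at least $V/\Gamma$. Moreover, $\max\{V^{TR},V^{ST}\}\ge V/\Gamma$.*

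The last inequality applies to sequential trading. Giving priority to transport earns at least $V^{TR}$, and giving priority to the contracts earns at least $V^{ST}$. The better order therefore has the same guarantee, though which order is better depends on the price model.

## 4 Analysis

We bound $V$ by assigning an internal price process to each node. We start from prices that are optimal for transport alone and adjust them to reduce the profit available to storage.

### 4.1 Reformulation with Nodal Prices

Define
$$\Phi(\lambda):=\kappa(\infty,\lambda),\qquad K(\tau,\lambda):=\tau\,\kappa(1/\tau,\lambda),\qquad K(0,\lambda):=0 .$$
Thus $\Phi$ values a unit of space with no rate limit, and $K$ values a contract with unit rate and space $\tau$.

**Lemma 4.1.**

*(a) For any processes $\lambda_v\in X$,*
$$V\le\sum_vd_v\|p_v-\lambda_v\|+\sum_{e=uv}c_e\|\lambda_u-\lambda_v\|+\sum_{i\in\mathcal S}s_i\Phi(\lambda_i).\tag{3}$$

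*(b) There are $\mu_v\in X$ such that, with $\ell_e:=\|\mu_u-\mu_v\|$ for $e=uv$,*
$$V^{TR}=\sum_vd_v\|p_v-\mu_v\|+\sum_ec_e\ell_e .\tag{4}$$

*(c) The function $\kappa(\rho,\lambda)$ is concave and nondecreasing in $\rho$, vanishes at $\rho=0$, and is $\rho$-Lipschitz in $\lambda$. The function $K(\tau,\lambda)$ is nondecreasing in $\tau$ and 1-Lipschitz in $\lambda$. For $\mu\in X$, $h\ge0$, and $\tau>0$,*
$$\inf_{\|\lambda-\mu\|\le h}\Phi(\lambda)\le\sup_{\rho\ge0}\{\kappa(\rho,\mu)-h\rho\},\tag{5}$$
$$K(\tau,\mu)=\inf_{\lambda\in X}\{\|\mu-\lambda\|+\tau\Phi(\lambda)\}.\tag{6}$$

We fix the processes $\mu_v$ and lengths $\ell_e$ of Part (b) from now on.

### 4.2 Structure of the Division

We will move $\mu_v$ by a distance of order $h_v\ge0$, which we call the *tolerance* at $v$. The cost of these moves is governed by
$$\Lambda(h):=\sum_vd_vh_v+\sum_{e=uv}c_e|h_u-h_v| .$$
The optimality conditions of (2) let us charge this cost to the two separate businesses.

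**Lemma 4.2.**

*(a) The durations extend to numbers $\tau_v\ge0$ at all nodes with the following properties. If $\tau_v>0$, then $\bar z_v=d_v$. If $e=uv$ and $\tau_u>\tau_v$, then $\bar f$ sends $c_e$ from $u$ to $v$.*

*(b) Let $H(\tau,\lambda)$ be nondecreasing in $\tau$, zero at $\tau=0$, and $A$-Lipschitz in $\lambda$. Then $h_v:=H(\tau_v,\mu_v)$ satisfies*
$$\Lambda(h)\le\sum_{i\in\mathcal S}r_ih_i+2A\,V^{TR}.$$

*(c) For every $\gamma>0$,*
$$\sum_{i\in\mathcal S}s_i\,\kappa(\gamma/\tau_i,\mu_i)\le V^{ST}(\gamma)+\gamma V^{TR}.$$

### 4.3 Adjustment of the Nodal Prices

Adjacent nodes must adjust their prices in nearly the same way, or the edge terms in (3) become large. Lemma 4.3 shows that it suffices to coordinate nodes with similar tolerances. For $a>0$, let $\mathcal N_a:=\{v:a/2<h_v\le a\}$.

**Lemma 4.3.** *Fix tolerances $h_v\ge0$, numbers $\varphi_i$ for $i\in\mathcal S$, and constants $b>0$ and $B\ge1$. Suppose that $\Phi(\mu_i)\le\varphi_i$ whenever $h_i=0$. Suppose also that for each $a>0$ there is a random choice of $\lambda_v\in X$, $v\in\mathcal N_a$, such that*

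*(i) $\|\lambda_v-\mu_v\|\le ba$ always;*

*(ii) $\Phi(\lambda_i)\le\varphi_i$ always, for $i\in\mathcal S\cap\mathcal N_a$;*

*(iii) the mean of $\|\lambda_u-\lambda_v\|$ is at most $B\ell_e$ for every edge $e=uv$ within $\mathcal N_a$.*

*Then*
$$V\le B\,V^{TR}+8b\,\Lambda(h)+\sum_{i\in\mathcal S}s_i\varphi_i .$$

The randomness here is a proof device and is unrelated to price uncertainty. For Theorem 3.1, nearby nodes adopt a common price process. For Theorem 3.2, they only adopt a common time scale over which to smooth their own prices, which is much easier to agree on.

To define this smoothing, let $(Q\lambda)_t:=\mathbb E_t\lambda_{t+1}$ with $\lambda_{T+1}:=0$. Let $D:=Q-I$ be the drift operator and $P_\tau:=(I-\tau D)^{-1}$. The next lemma is the standard resolvent estimate for a $K$-functional.

**Lemma 4.4.** *Suppose that $y_0=1/2$ and $g=0$. Then $P_\tau$ is a linear contraction on $X$, and for $\tau>0$ and $\mu\in X$,*
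$$2\tau\,\Phi(P_\tau\mu)=\|\mu-P_\tau\mu\|\le2K(\tau,\mu).$$

Each node must choose its time scale from an acceptable range, and nodes with similar prices should usually choose the same one. Call two nondecreasing functions $J,J':[0,1]\to\{0,\dots,k\}$ *$\delta$-close* if $J(\theta)\le J'(\theta+\delta)$ and $J'(\theta)\le J(\theta+\delta)$ whenever $0\le\theta\le1-\delta$.

**Lemma 4.5.** *For every $k\ge1$ there is a random map $\mathrm{sel}$, defined on all such functions, with integer values $\mathrm{sel}(J)\in[J(0),J(1)]$ and*
$$\Pr\{\mathrm{sel}(J)\ne\mathrm{sel}(J')\}\le L_k\,\delta$$
*for all $\delta$-close $J$ and $J'$, where $L_k=O(4^{\log^*k})$.*

## 5 Computation and the Role of Transport Fees

The separate policy replaces an $n$-dimensional inventory state by a collection of scalar ones. Any method for single-market storage can be applied to each contract.

**Proposition 5.1.** *Suppose that all data are rational, and that prices and storage costs are functions of the stage and the state of an explicitly given finite Markov chain that generates the filtration. For rational $\alpha$ and $\gamma$, the policy $\Pi(\alpha,\gamma)$ and the number $\alpha V^{TR}+V^{ST}(\gamma)$ can be computed in time polynomial in $T$ and the input size.*

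With Corollary 3.4, this gives a polynomial time constant factor approximation of (1) on planar networks with any number of storage assets.

Our guarantees use the freedom to reroute energy at no cost. Without it they fail even on a tree.

**Proposition 5.2.** *Modify the model by charging a fee of 1 per unit shipped on each edge. For every $n$ there is a star network with $n$ storage assets for which $V\ge1/2$ and the following holds. Every division of the capacities, fixed before trading, among desks that each operate at most one storage asset and pay for their own shipments earns at most $2/n$.*

## 6 Conclusions

With two-way, fee-free transport and a common storage technology, the benefit of coordination does not grow with the size of a planar network. A division based on capacities alone retains a constant share of the optimal value for every price process. On other networks the loss factor is at most logarithmic in the number of storage assets. It is $O(4^{\log^*n})$ for half-full storage without fees. Transport fees can make it linear.

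Two questions remain open. We do not know whether one absolute constant works on all networks, and we have no growing lower bound in the model of §3.1. We also do not know the best constants, which may be far smaller than ours.

## Appendix: Proofs

We prove the lemmas of §4 first, and then the results of §3 and §5.

**Proof of Lemma 4.1.** (a) Add the zero quantity $\sum_v\langle\lambda_v,z_v-w_v-(\operatorname{div}f)_v\rangle$ to the objective in (1). The result is
$$\sum_v\langle\lambda_v-p_v,z_v\rangle-\sum_{e=uv}\langle\lambda_u-\lambda_v,f_{uv}\rangle+\sum_is_i\big[-\langle\lambda_i,w_i/s_i\rangle-g(w_i/s_i)\big],$$
where $f_{uv}$ is the flow from $u$ to $v$. Bounding each term gives (3).

(b) Fix a stage and a vector of spot prices. By linear programming duality, the optimal transport profit equals the minimum over real vectors $\mu$ of $\sum_vd_v|p_v-\mu_v|+\sum_{uv}c_{uv}|\mu_u-\mu_v|$.

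Some minimizer has every coordinate equal to a market price. To see this, first clip all coordinates to the range of the market prices. If some coordinates share a value that is not a market price, the objective is locally affine in that value. We can therefore move it, without increasing the objective, until it meets another coordinate or a market price. Repeat this step.

There are finitely many assignments of markets to nodes. Choosing the first optimal one in each stage and scenario gives adapted integrable processes $\mu_v$. Summing over stages and taking expectations gives (4).

(c) The dual of $X$ is the space of bounded adapted processes. In its weak-* topology, $\mathcal W$ is compact and convex, as is its intersection with any rate limit. The function $g$ is convex and lower semicontinuous, because $g(w)$ is the supremum of $\langle\zeta,w\rangle$ over $\zeta\in X$ with $q-c^W\le\zeta\le q+c^I$. So the maximum defining $\kappa$ is attained.

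The stated properties of $\kappa$ follow from convexity, from $g(0)=0$, and from $|\langle\lambda-\lambda',w\rangle|\le\rho\|\lambda-\lambda'\|$. They imply the properties of $K$, since $\kappa(\rho,\lambda)/\rho$ is nonincreasing in $\rho$.

The function $-\langle\lambda,w\rangle-g(w)$ is concave and upper semicontinuous in $w$, and affine and continuous in $\lambda$. By the minimax theorem of Sion (1958),
$$\inf_{\|\lambda-\mu\|\le h}\Phi(\lambda)=\sup_{w\in\mathcal W}\{-\langle\mu,w\rangle-g(w)-h\|w\|_\infty\},$$
which implies (5). For (6), exchange the infimum over $\lambda$ and the supremum over $w$ in the same way. The infimum of $\|\mu-\lambda\|-\tau\langle\lambda,w\rangle$ is $-\tau\langle\mu,w\rangle$ if $\|w\|_\infty\le1/\tau$ and is $-\infty$ otherwise. □

**Proof of Lemma 4.2.** (a) The constraints of (2) are linear and the objective is differentiable at the optimum. So there are multipliers $\tau_v$ for which the optimum maximizes
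$$\sum_is_i\ln r_i+\sum_v\tau_v\big(\bar z_v+(\operatorname{div}\bar f)_v-r_v\big)$$
subject only to the bounds. Maximizing over $r_i$ gives $\tau_i=s_i/r_i$. Maximizing over $\bar z$ and $\bar f$ gives the two stated properties. They are preserved when each $\tau_v$ is replaced by its positive part.

(b) Multiplying the balance equations in (2) by $h_v$ and summing gives
$$\sum_ir_ih_i=\sum_v\bar z_vh_v+\sum_{e=uv}\bar f_{uv}(h_u-h_v).$$
We have $\bar z_vh_v=d_vh_v$, because $h_v=0$ when $\tau_v=0$. By (4), it now suffices to show for each edge $e=uv$ that
$$c_e|h_u-h_v|-\bar f_{uv}(h_u-h_v)\le2Ac_e\ell_e .$$
If $\tau_u=\tau_v$, then $|h_u-h_v|\le A\ell_e$ and the inequality follows from $|\bar f_{uv}|\le c_e$. Otherwise, label the ends so that $\tau_u>\tau_v$. Then $\bar f_{uv}=c_e$ and $h_u\ge H(\tau_v,\mu_u)\ge h_v-A\ell_e$. The left side equals $2c_e(h_v-h_u)^+$, and the inequality follows.

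(c) Split each $s_i$ among its paths and use the Lipschitz property of $\kappa$. The left side is at most
$$V^{ST}(\gamma)+\gamma\sum_\pi r_\pi\|\mu_{i(\pi)}-p_{m(\pi)}\| .$$
The triangle inequality gives
$$\|\mu_{i(\pi)}-p_{m(\pi)}\|\le\sum_{e\in\pi}\ell_e+\|\mu_{m(\pi)}-p_{m(\pi)}\|.$$
The paths through edge $e$ have total rate at most $c_e$, and those ending at market $m$ have total rate at most $d_m$. So the sum over paths is at most $V^{TR}$ by (4). □

**Proof of Lemma 4.3.** Draw $U$ uniformly from $[0,1)$. The classes $\mathcal N_a$ with $a=2^{j+U}$, $j\in\mathbb Z$, partition the nodes that have positive tolerance. Make the assumed random choice in each class. Place the nodes with zero tolerance in one further class, and set $\lambda_v=\mu_v$ there. Since $a<2h_v$ on $\mathcal N_a$, we have $\|\lambda_v-\mu_v\|\le2bh_v$ at every node.

Consider an edge $e=uv$ with $h_u\ge h_v$ and $h_u>0$. Its ends lie in different classes with probability
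$$\min\{1,\log_2(h_u/h_v)\}\le2(h_u-h_v)/h_u .$$
This inequality holds because $-\log_2x\le2(1-x)$ on $[1/2,1]$. When the classes differ, $\|\lambda_u-\lambda_v\|\le\ell_e+4bh_u$. When they agree, (iii) applies. Hence the mean of $\|\lambda_u-\lambda_v\|$ is at most $B\ell_e+8b|h_u-h_v|$. This bound also holds if $h_u=h_v=0$.

Insert these prices in (3), average, and use (ii) and
$$\|p_v-\lambda_v\|\le\|p_v-\mu_v\|+2bh_v .$$
The claim follows from (4). □

**Proof of Lemma 4.4.** Write the inventory of a unit of space as $1/2+x_t$. Then $x_0=0$, and $x$ is any adapted process with $|x_t|\le1/2$. Summation by parts gives $-\langle\lambda,w\rangle=\langle D\lambda,x\rangle$. Hence $\Phi(\lambda)=\|D\lambda\|/2$.

The operator $Q$ is a contraction on $X$. Therefore
$$P_\tau=\frac1{1+\tau}\sum_{j\ge0}\Big(\frac{\tau}{1+\tau}\Big)^jQ^j$$
is a contraction that commutes with $D$. The identity $I-P_\tau=-\tau DP_\tau$ gives the claimed equality. For any $\lambda\in X$ it also gives
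$$\|\mu-P_\tau\mu\|\le2\|\mu-\lambda\|+\tau\|P_\tau D\lambda\|\le2\big(\|\mu-\lambda\|+\tau\Phi(\lambda)\big).$$
Minimize over $\lambda$ and apply (6). □

**Proof of Lemma 4.5.** The rule $\mathrm{sel}(J)=J(U)$, with $U$ uniform on $[0,1]$, achieves $L_k=k$. Indeed, for each $j=1,\dots,k$, the sets $\{J\ge j\}$ and $\{J'\ge j\}$ differ in measure at most $\delta$.

Let $m:=\lceil\log_2(k+1)\rceil$. We show that a rule for $m$ yields a rule for $k$ with
$$L_k=4L_m+24.\tag{7}$$
Iterating $k\mapsto\lceil\log_2(k+1)\rceil$ reaches a value at most 2 in $\log^*k+O(1)$ steps, so (7) proves the lemma.

*Construction.* A *block of height $\eta$* is a set $\{j2^\eta,\dots,(j+1)2^\eta-1\}$ with $j$ an integer. For $x\in[0,1/2]$, let $I(x)$ be the set of integers between $J(1/2-x)$ and $J(1/2+x)$, inclusive. Let $\hat J(\theta)\in\{0,\dots,m\}$ be the least height of a block that contains $I(1/8+\theta/4)$. This function is nondecreasing.

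Apply the rule for $m$ to $\hat J$, obtaining $\eta\in[\hat J(0),\hat J(1)]$. Let $Z$ be the block of height $\eta$ that contains $J(1/2)$. It contains $I(1/8)$, because $\eta\ge\hat J(0)$.

The *candidates* are the first element of $Z$, its last element, and, if $\eta\ge1$, the last element of its lower half. We claim that $I(3/8)$ contains a candidate. This interval meets $Z$, so if it is not contained in $Z$ it includes an end of $Z$. If it is contained in $Z$, then $\eta=\hat J(1)$. In that case either $Z$ is a single point or $I(3/8)$ meets both halves of $Z$, and the claim follows.

Independently draw $x$ uniformly from $[3/8,1/2]$. Let $\mathrm{sel}(J)$ be the smallest candidate in $I(x)$. It lies in $[J(0),J(1)]$.

*Stability.* Let $J$ and $J'$ be $\delta$-close, and use primes for the objects built from $J'$. We may assume that $\delta\le1/8$, since otherwise $L_k\delta\ge1$. Whenever $x+\delta\le1/2$,
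$$I(x)\subseteq I'(x+\delta),\qquad I'(x)\subseteq I(x+\delta).\tag{8}$$
Hence $\hat J$ and $\hat J'$ are $4\delta$-close, and $\eta\ne\eta'$ has probability at most $4L_m\delta$.

If $\eta=\eta'$, then $Z=Z'$, because $J'(1/2)\in I(\delta)\subseteq I(1/8)\subseteq Z$. The candidates are then the same. By (8), each candidate belongs to exactly one of $I(x)$ and $I'(x)$ for a set of $x$ of length at most $\delta$. This event has probability at most $8\delta$. There are at most three candidates, which gives (7). □

**Proof that $4(1+\ln n)$ is a partition modulus.** Draw a radius uniformly from $[a/4,a/2]$, and independently order the storage nodes at random. Assign each node to the first storage node that lies within this radius of it. The unassigned nodes form one more part, which contains no storage node. All other parts have diameter at most $a$.

If edge $e$ is cut, then the first storage node that reaches an end of $e$ reaches only one end. For the storage node that is $j$-th nearest to $e$, this requires two events. The radius must fall in an interval of length at most $\ell_e$, and this node must precede the $j-1$ nearer ones. The probability of both is at most $4\ell_e/(aj)$. Summing over $j\le n$ gives the claim. □

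**Proof of Theorem 3.1.** Define $H(0,\lambda):=0$ and, for $\tau>0$,
$$H(\tau,\lambda):=\frac{\kappa(2\rho,\lambda)-\kappa(\rho,\lambda)}{\rho},\qquad\rho=16/\tau .$$
By Lemma 4.1(c), $H$ is nonnegative, nondecreasing in $\tau$, and 3-Lipschitz in $\lambda$. Set $h_v:=H(\tau_v,\mu_v)$. Lemma 4.2(b) gives
$$\Lambda(h)\le\sum_ir_ih_i+6V^{TR}.\tag{9}$$

Fix $\varepsilon>0$ and a storage node $i$, and let $\rho_i:=16/\tau_i$. The concave function $\rho\mapsto\kappa(\rho,\mu_i)-h_i\rho$ takes equal values at $\rho_i$ and $2\rho_i$. Its supremum is therefore attained between these points and is at most $\kappa(2\rho_i,\mu_i)-h_i\rho_i$. By (5), there is $\lambda^i\in X$ with $\|\lambda^i-\mu_i\|\le h_i$ and
$$\varphi_i:=\Phi(\lambda^i)\le\kappa(32/\tau_i,\mu_i)-16h_i/\tau_i+\varepsilon.\tag{10}$$
If $h_i=0$, then $\lambda^i=\mu_i$, as Lemma 4.3 requires.

Given $a>0$, draw a random partition for the lengths $\ell_e$ and the diameter bound $a$. In each part that meets $\mathcal S\cap\mathcal N_a$, choose a node $i^*$ of this intersection with the least $\varphi_i$. Set $\lambda_v:=\lambda^{i^*}$ for all $v\in\mathcal N_a$ in that part. In the other parts, set $\lambda_v:=\mu_v$.

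We check the conditions of Lemma 4.3.

- Condition (i) holds with $b=2$. The diameter bound and the triangle inequality give $\|\mu_v-\mu_{i^*}\|\le a$, and $\|\lambda^{i^*}-\mu_{i^*}\|\le h_{i^*}\le a$.
- Condition (ii) holds by the choice of $i^*$.
- Condition (iii) holds with $B=1+4\beta$. An uncut edge has $\|\lambda_u-\lambda_v\|\le\ell_e$. A cut edge has $\|\lambda_u-\lambda_v\|\le\ell_e+4a$, and it is cut with probability at most $\beta\ell_e/a$.

Lemma 4.3, (9), and (10) give
$$\begin{aligned}V&\le(1+4\beta)V^{TR}+16\Lambda(h)+\sum_is_i\varphi_i\\&\le(97+4\beta)V^{TR}+\sum_is_i\,\kappa(32/\tau_i,\mu_i)+\varepsilon\sum_is_i .\end{aligned}$$
The terms in $h_i$ cancel because $r_i=s_i/\tau_i$. Apply Lemma 4.2(c) with $\gamma=32$ and let $\varepsilon\to0$. □

**Proof of Theorem 3.2.** Every policy satisfies $\sum_vz_v=\sum_iw_i$. Replacing each $p_v$ by $p_v+q$, and $q$ by zero, therefore changes none of $V$, $V^{TR}$, and $V^{ST}$. We may thus assume that $g=0$.

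Set $h_v:=K(\tau_v,\mu_v)$ and $\varphi_i:=\kappa(1/\tau_i,\mu_i)$, so that $s_i\varphi_i=r_ih_i$. If $h_i=0$, Lemma 4.4 gives $\mu_i=P_{\tau_i}\mu_i$ and $\Phi(\mu_i)=0$, as Lemma 4.3 requires.

Let $0=\sigma_0<\sigma_1\le\dots\le\sigma_n$ list zero and the durations of the storage assets. Given $a>0$ and $v\in\mathcal N_a$, define
$$J_v(\theta):=\max\{j:K(\sigma_j,\mu_v)\le a(1+\theta)\},\qquad\theta\in[0,1].$$
Draw one map $\mathrm{sel}$ from Lemma 4.5 with $k=n$. Let $\sigma(v):=\sigma_{\mathrm{sel}(J_v)}$ and $\lambda_v:=P_{\sigma(v)}\mu_v$, where $P_0=I$.

We check the conditions of Lemma 4.3.

- Since $\mathrm{sel}(J_v)\le J_v(1)$, we have $K(\sigma(v),\mu_v)\le2a$. Lemma 4.4 gives (i) with $b=4$.
- For a storage node $i\in\mathcal N_a$, we have $K(\tau_i,\mu_i)=h_i\le a$. Since $\mathrm{sel}(J_i)\ge J_i(0)$, it follows that $\sigma(i)\ge\tau_i$. Lemma 4.4 gives $\Phi(\lambda_i)\le\kappa(1/\sigma(i),\mu_i)\le\varphi_i$, which is (ii).
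- For an edge $e=uv$ within $\mathcal N_a$, the functions $J_u$ and $J_v$ are $(\ell_e/a)$-close, because $K$ is 1-Lipschitz. So $\sigma(u)\ne\sigma(v)$ has probability at most $L_n\ell_e/a$, and in that event $\|\lambda_u-\lambda_v\|\le\ell_e+8a$. Otherwise the same contraction is applied at both ends, and $\|\lambda_u-\lambda_v\|\le\ell_e$. Thus (iii) holds with $B=1+8L_n$.

Lemma 4.3 and Lemma 4.2(b) with $A=1$ give
$$V\le(1+8L_n)V^{TR}+32\Lambda(h)+\sum_ir_ih_i\le(65+8L_n)V^{TR}+33\sum_ir_ih_i .$$
Lemma 4.2(c) with $\gamma=1$ gives $\sum_ir_ih_i\le V^{ST}+V^{TR}$, which completes the proof. □

**Proof of Proposition 3.3.** As in the previous proof, assume that $g=0$. Here $V^{ST}=\sum_vd_vK(\tau,p_v)$. Take $\lambda_v:=P_\tau\mu_v$ in (3). The term of edge $e$ is at most $c_e\ell_e$. At a market $v$, Lemma 4.4 gives
$$\|p_v-\lambda_v\|\le\|p_v-P_\tau p_v\|+\|p_v-\mu_v\|\le2K(\tau,p_v)+\|p_v-\mu_v\|$$
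and
$$s_v\Phi(\lambda_v)\le d_vK(\tau,\mu_v)\le d_v\big(K(\tau,p_v)+\|p_v-\mu_v\|\big).$$
Sum these bounds and use (4). □

**Proof of Corollary 3.4.** Each of the three bounds implies $V\le(\Gamma-k)V^{TR}+kV^{ST}$, with $k=32$, $33$, or $3$. In the first case this uses $V^{ST}(32)\le32V^{ST}$. It follows that $V\le\Gamma\max\{V^{TR},V^{ST}\}$. With $\gamma=k/\Gamma$, concavity gives $V^{ST}(\gamma)\ge\gamma V^{ST}$. So $\Pi(1-\gamma,\gamma)$ earns at least $(1-\gamma)V^{TR}+\gamma V^{ST}\ge V/\Gamma$. □

**Proof of Proposition 5.1.** The optimal rates in (2) form the lexicographically optimal flow with weights $s_i$. This flow can be computed in polynomial time (Gallo et al. 1989), and it decomposes into polynomially many paths. The transport desk solves one linear program per stage and Markov state.

Consider a contract, normalized to unit space and rate limit $\rho$, on the finite scenario tree. Fix the signs of the inventory changes of an optimal policy. What remains is a linear program in the inventories, and it has an optimal vertex. At a vertex, each inventory is linked to one of the values $0$, $1$, and $y_0$ by a path in the tree along which every inventory change is $0$ or $\pm\rho$. This path has at most $2T$ steps. Some optimal policy therefore uses only the $O(T)$ levels in
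$$\big(\{0,1,y_0\}+\rho\{-2T,\dots,2T\}\big)\cap[0,1].$$
Backward induction over these levels and the Markov states solves the contract exactly. □

**Proof of Proposition 5.2.** The center of the star is a market with capacity 1. Each of the $n$ leaves has a market with capacity $1/n^2$ and an empty storage asset with unit space. Edges have capacity 1, $g=0$, and $T=n^2+1$.

In stage 1, a uniformly random leaf is revealed to be *cheap*. Before stage $T$, the price is 1 at the cheap leaf and 2 elsewhere. In stage $T$, all prices equal $5/2$. Filling the storage asset at the cheap leaf and selling its content at the center in stage $T$ earns $5/2-1-1=1/2$.

Now fix a division into desks, and trace each unit from its purchase to its sale. A unit can earn a positive profit only if it is bought before stage $T$ and sold in stage $T$.

At most $1/n$ units are sold at the leaves in stage $T$, each at a profit of at most $3/2$. A unit sold at the center earns $1/2$ if it was bought and stored at the cheap leaf. Otherwise it costs at least 3 and makes a loss. The profitable units sold at the center thus belong to the desks that operate the storage asset at the cheap leaf. The expected share of the center's capacity held by those desks is at most $1/n$.

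The total expected profit is therefore at most $3/(2n)+1/(2n)=2/n$. □
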